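# $O(N^{1/2})$ CONVERGENCE WITHOUT ARTIFICIAL RANDOMIZATION IN THE FINITE STATE RESTRICTED RISK COMPONENT SEQUENCE COMPOUND DECISION PROBLEM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Vardeman (1975) attained the $k$-extended standard of a finite state sequence compound problem to within $O(N^{1/2})$, for an arbitrary bounded risk set, by playing Bayes against a randomly perturbed estimate of the past. He could omit the perturbation only for two states and $k=1$, under conditions on the risk set and on the covariances and third moments of the estimate.

We omit it for every number of states, every $k$, every risk set and every square integrable unbiased estimate. The only assumption is that no two distributions of the observations are mutually singular. The bound is explicit, and for $k=1$ it is attained up to an absolute constant. For $k=1$ and estimates whose coordinates sum to one, we also find the exact covariance condition separating an $O(N^{1/2})$ excess from a linear one.

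For $k>1$ the procedure keeps a separate estimate for each residue class modulo $k$. Pooling these estimates can fail against a restricted class of competing rules. Under Vardeman's covariance conditions it is shown to succeed against the class of all rules.

## 0. INTRODUCTION

In the compound decision problem of Robbins (1951), one faces $N$ copies of a decision problem and tries to do almost as well as the best fixed rule for the unknown empirical distribution of states. Hannan (1957) met this standard when the copies arrive one at a time, by playing Bayes against a randomly perturbed record of the past. Johns (1967) and Gilliland and Hannan (1969) studied the more demanding $k$-extended standards, whose competing rules may also use the $k-1$ preceding observations.

When past states are seen only through noise, one may hope that the noise will do the work of the perturbation. The *natural procedure* plays Bayes against an unbiased estimate of the past. Van Ryzin (1966) justified it for finite action spaces under nondegeneracy conditions. Ballard (1974) and Ballard, Gilliland and Hannan (1974) carried that work over to extended standards.

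Vardeman (1975), see also (1980) and (1982), replaced the action space by an arbitrary bounded risk set on $m$ states. His Theorem 1 and its corollary give excess risk $O(N^{1/2})$ for all $m$ and $k$, with a perturbation. His Theorems 2 and 3 give this rate for the natural procedure when $m=2$, $k=1$, the risk set is the lower boundary of a convex set, and the estimate has third moments and nondegenerate covariances. Their proofs rest on normal approximation and on monotonicity of the Bayes response in the plane.

The later sequence results known to us use randomization, finitely many actions, or smoothness. Weissman et al. (2007) build universal filters from randomized predictors. Devroye, Lugosi and Neu (2013), van Erven, Kotłowski and Warmuth (2014) and Li and Tewari (2018) study perturbations that accumulate like observation noise, with bounds that grow with the number of actions. Wu et al. (2021) analyze a plug-in rule under a Lipschitz condition. For the set version of the problem, where all observations are available at once, Gilliland and Hannan (1986) treat general risk sets. We borrow from that literature a stability inequality of Hannan and Huang (1972).

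After the preliminaries of §1, we prove in §2 the main result, a counterpart of Vardeman's Theorem 1 with no randomization and no tuning constants. We also show that its bound is sharp for $k=1$. Section 3 determines when the natural procedure works, and the result there contains Vardeman's Theorems 2 and 3. Section 4 treats the procedure of his Theorem 1 with the perturbation simply set to zero. Two auxiliary lemmas are proved in the appendix. The upper bounds rest on convexity and symmetry, and use no normal approximation.

We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for the vector of ones, and $d(Y,Y')=\sup_A|P(Y\in A)-P(Y'\in A)|$. The letter $K$ denotes finite constants, possibly different at each appearance, that depend only on $m$, $k$ and the distributions of the estimation kernel.

## 1. THE $k$-EXTENDED SEQUENCE COMPOUND PROBLEM

### 1.1. The component problem.

Let $\Theta=\{1,\dots,m\}$, $m\ge2$, and identify each state with the corresponding unit vector of $R^m$. The risk set $S\subset[0,B]^m$ is nonempty and closed, and $s\in S$ has risk $\theta\cdot s$ in state $\theta$. Put $\Psi(w)=\min_{s\in S}w\cdot s$, and let $\sigma(w)$ be any Borel choice of minimizer. In state $\theta$ the observation has distribution $P_\theta$ on a measurable space $\mathfrak X$.

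### 1.2. The sequence problem and the $\Gamma^k$ construct.

The states $\theta_{2-k},\dots,\theta_N$ are fixed and unknown. The observations $X_\alpha\sim P_{\theta_\alpha}$ are independent. At stage $\alpha\ge1$ a procedure chooses $s_\alpha\in S$ from the observations preceding $X_\alpha$.

Let $S^*$ be a nonempty class of measurable maps from $\mathfrak X^{k-1}$ to $S$. The $\Gamma^k$ problem has state space $\Theta^k$. It assigns to $s^*\in S^*$ the risk point with coordinates
$$\int\theta_k\cdot s^*\,d(P_{\theta_1}\times\dots\times P_{\theta_{k-1}}).$$
As in Vardeman (1975), the set $\tilde S\subset[0,B]^{m^k}$ of these points is taken to be closed. Let $\Psi^k$ and $\tilde\sigma$ be its envelope and a Borel minimizer, and let $s^*(w,\cdot)\in S^*$ have risk point $\tilde\sigma(w)$.

Regard $\tilde\theta_\alpha=(\theta_{\alpha-k+1},\dots,\theta_\alpha)$ as a unit vector of $R^{m^k}$, and put $G_N^k=\sum_1^N\tilde\theta_\alpha$. The excess risk of a procedure is
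$$R_N=\sum_{\alpha=1}^NE\,\theta_\alpha\cdot s_\alpha-\Psi^k(G_N^k).$$
As in Vardeman's Theorem 1, the integration at stage $\alpha$ is carried out first over $X_{\alpha-k+1},\dots,X_{\alpha-1}$. Thus if $w$ is independent of these observations, applying $s^*(w,\cdot)$ to them has risk $E\,\tilde\theta_\alpha\cdot\tilde\sigma(w)$. For $k=1$ we take $\tilde S=S$ and drop the superscripts and tildes.

### 1.3. Kernels and assumptions on the $P_\theta$.

A *kernel* is a measurable map $\tilde t:\mathfrak X^k\to R^{m^k}$ which, under each $P_{\theta_1}\times\dots\times P_{\theta_k}$, has mean $(\theta_1,\dots,\theta_k)\in R^{m^k}$ and finite second moments. We assume that a kernel is given. This is the assumption of Vardeman's Theorem 1, and it can be met whenever the $P_\theta$ are linearly independent. Write $\tilde t_\alpha=\tilde t(X_{\alpha-k+1},\dots,X_\alpha)$. A kernel $t$ for $k=1$ yields the *product kernel* $t(x_1)\otimes\dots\otimes t(x_k)$.

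With $\tilde t^{(j)}$ the $j$th coordinate of $\tilde t$, define
$$v_k=\max_{\tilde\theta\in\Theta^k}\sum_j\big(\operatorname{Var}_{\tilde\theta}\tilde t^{(j)}\big)^{1/2},\qquad
\delta=\min_{\theta\ne\theta'}(P_\theta\wedge P_{\theta'})(\mathfrak X),\qquad
\kappa_k=(\delta^{-k}-1)^{1/2}.$$
Abbreviate $v=v_1$ and $\kappa=\kappa_1$. The existence of a kernel forces $\delta<1$. The condition $\delta>0$ says that no two $P_\theta$ are mutually singular.

For $k=1$, let $V_\theta$ be the covariance matrix of $t$ under $P_\theta$. Vardeman's Theorems 2 and 3 assume, respectively, that
$$\text{each }V_\theta\text{ is nonsingular},\tag{1}$$
$$\mathbf 1\cdot t=1\text{ and each }V_\theta\text{ has rank }m-1.\tag{2}$$
Either implies the weaker condition
$$\theta-\theta'\in\operatorname{range}V_\theta+\operatorname{range}V_{\theta'}\quad\text{for all }\theta,\theta'.\tag{3}$$

### 1.4. A decomposition of the excess risk.

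Define
$$D(x,y)=y\cdot\sigma(x)-\Psi(y)=\max_{s\in S}\,y\cdot(\sigma(x)-s).$$
The second expression shows that $D$ is sublinear in $y$, that is, subadditive and positively homogeneous. Also
$$D(x,x)=0,\qquad 0\le D(x,y)\le B\|y\|_1,\qquad D(x,x+h)\le B\|h\|_1.\tag{4}$$

Let $U_n=g_1+\dots+g_n$, with $U_n=0$ for $n\le0$. Telescoping gives a form of an identity of Hannan (1957):
$$\sum_{\alpha=1}^Ng_\alpha\cdot\sigma(U_{\alpha-k})-\Psi(U_N)=\sum_{\alpha=1}^N\big[D(U_{\alpha-k},U_\alpha)-D(U_{\alpha-k},U_{\alpha-1})\big].\tag{5}$$

If $EW=0$ and $s$ is any random element of $S$, subtracting $\frac B2\mathbf 1$ from $s$ shows that
$$|E\,W\cdot s|\le\tfrac B2E\|W\|_1.\tag{6}$$
For integrable $U$, take $W=U-EU$ and $s=\sigma(U)$. Together with concavity of $\Psi$, this gives
$$-\tfrac B2E\|U-EU\|_1\le E\Psi(U)-\Psi(EU)\le0.\tag{7}$$

For $k=1$ write $T_n=\sum_1^nt_i$, $\xi_i=t_i-\theta_i$ and $W_n=\sum_1^n\xi_i$. Let $n_\theta$ be the number of occurrences of $\theta$ among the first $n$ states. Grouping the summands by state gives
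$$E\|W_n\|_1\le v\sum_\theta n_\theta^{1/2}\le v(mn)^{1/2},\qquad \frac1n\sum_{i=1}^nn_{\theta_i}^{-1/2}\le\Big(\frac mn\Big)^{1/2}.\tag{8}$$
The natural procedure is $s_\alpha=\sigma(T_{\alpha-1})$. Since $t_\alpha$ is unbiased and independent of $T_{\alpha-1}$, (5) gives for this procedure
$$R_N=\sum_{n=0}^{N-1}ED(T_n,T_{n+1})+E\Psi(T_N)-\Psi(G_N).$$
Hence, by (7) and (8),
$$-\tfrac12Bv(mN)^{1/2}\le R_N\le\sum_{n=0}^{N-1}ED(T_n,T_{n+1}).\tag{9}$$

## 2. A BOUND ON THE RISK OF A NONRANDOMIZED $k$-EXTENDED PROCEDURE

### 2.1. Two lemmas.

The first lemma bounds the effect of adding an observation by the average effect of replacing one. Replacement comparisons are familiar for identically distributed samples; see Shalev-Shwartz et al. (2010).

**Lemma 1.** *Let $n\ge1$ and put $T^i=T_{n+1}-t_i$. Then*
$$D(T_n,T_{n+1})\le\frac1n\sum_{i=1}^n(t_{n+1}-t_i)\cdot\big(\sigma(T_n)-\sigma(T^i)\big).$$

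*Proof.* We have $nT_{n+1}=T_n+\sum_1^nT^i$. By sublinearity and (4),
$$nD(T_n,T_{n+1})\le\sum_1^nD(T_n,T^i)\le\sum_1^n\big[D(T_n,T^i)+D(T^i,T_n)\big].$$
Finally, $D(x,y)+D(y,x)=(y-x)\cdot(\sigma(x)-\sigma(y))$. ∎

The second lemma is a version of the stability inequality of Hannan and Huang (1972). We include a proof in order to have an explicit constant. Its reduction to binomial counts is of the kind used by Feldman, McMillan and Talwar (2021).

**Lemma 2.** *Let $F,F'$ be distributions on $R^m$ with a common minorant of mass $\delta\in(0,1)$, and let $a,b\ge1$ be integers. Let $Y$ be a sum of independent vectors, $a-1$ from $F$ and $b$ from $F'$. Let $Y'$ be such a sum with $a$ from $F$ and $b-1$ from $F'$. Then*
$$d(Y,Y')\le\tfrac12(\delta^{-1}-1)^{1/2}\big(a^{-1/2}+b^{-1/2}\big).$$

*Proof.* Write $F=\delta Q+(1-\delta)H$ and $F'=\delta Q+(1-\delta)H'$ with probabilities $Q,H,H'$. Generate each summand by first choosing its mixture component. Let $I$ and $I'$ count the summands drawn from $H$ and $H'$. Given these counts, both sums have distribution
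$$H^{*I}*H'^{*I'}*Q^{*(a+b-1-I-I')}.$$
It therefore suffices to compare the two distributions of $(I,I')$. They are products of binomials with success probability $1-\delta$, with numbers of trials $(a-1,b)$ and $(a,b-1)$.

The likelihood ratio of $a-1$ trials to $a$ trials, at $i$ successes, is $(a-i)/(a\delta)$. With $J$ binomial $(a,\delta)$, the distance between these two binomials is thus
$$\tfrac12E\Big|\frac J{a\delta}-1\Big|\le\tfrac12\Big(\frac{1-\delta}{a\delta}\Big)^{1/2}.$$
Add the corresponding bound for $b$. ∎

### 2.2. Definition of the interlaced procedure.

At stage $\alpha$ use
$$s_\alpha=s^*\Big(\sum_{\substack{1\le\beta<\alpha\\ \beta\equiv\alpha\ (\mathrm{mod}\ k)}}\tilde t_\beta,\ (X_{\alpha-k+1},\dots,X_{\alpha-1})\Big).\tag{10}$$
For $k=1$ this is the natural procedure. Splitting time into residue classes is a standard device for handling delay; see Weinberger and Ordentlich (2002).

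Let $G_N^{k,r}$ be the sum of the $\tilde\theta_\alpha$ with $1\le\alpha\le N$ and $\alpha\equiv r\pmod k$. Since $\Psi^k$ is superadditive,
$$\Psi_N^*:=\sum_{r=1}^k\Psi^k(G_N^{k,r})\le\Psi^k(G_N^k).$$

### 2.3. A bound for the risk of the interlaced procedure.

**Theorem 1.** *Suppose that no two $P_\theta$ are mutually singular. For every $m$, $k$, $S$, $S^*$, kernel, choice of minimizer, $N$ and sequence of states, the procedure (10) satisfies*
$$-\tfrac12Bv_k(km^kN)^{1/2}\le\sum_{\alpha=1}^NE\,\theta_\alpha\cdot s_\alpha-\Psi_N^*\le kB+2B(v_k+2\kappa_k)(km^kN)^{1/2}.$$
*In particular, the right side is an upper bound for $R_N$.*

*Proof.* First let $k=1$. The lower bound is in (9). For the upper bound, fix $n\ge1$ and put $\theta=\theta_{n+1}$ and $a=n_\theta+1$.

The vector $\xi_{n+1}$ is independent of $T_n$, and $\xi_i$ is independent of $T^i$. So the $i$th summand in Lemma 1 has expectation
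$$(\theta-\theta_i)\cdot E\big(\sigma(T_n)-\sigma(T^i)\big)\;-\;E\,\xi_i\cdot\sigma(T_n)\;-\;E\,\xi_{n+1}\cdot\sigma(T^i).\tag{11}$$
We bound the three terms, with their signs, in turn.

The first vanishes if $\theta_i=\theta$. Otherwise, passing from $T_n$ to $T^i$ changes the numbers of summands from states $\theta$ and $\theta_i$ from $(a-1,n_{\theta_i})$ to $(a,n_{\theta_i}-1)$. The other summands are unchanged. Since $(\theta-\theta_i)\cdot s\in[-B,B]$, Lemma 2 bounds the term by
$$2B\,d(T_n,T^i)\le B\kappa\big(a^{-1/2}+n_{\theta_i}^{-1/2}\big).$$
By (8), its average over $i$ is at most $B\kappa\big(a^{-1/2}+(m/n)^{1/2}\big)$.

The average of the second term is $-n^{-1}E\,W_n\cdot\sigma(T_n)$. By (6) and (8), this is at most $\frac12Bv(m/n)^{1/2}$.

For the third term, let $J$ index the summands of $T^i$ that have state $\theta$. Then $n+1\in J$ and $|J|\ge\max(a-1,1)$. These summands are identically distributed and enter $T^i$ symmetrically. Therefore, by (6),
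$$-E\,\xi_{n+1}\cdot\sigma(T^i)=-\frac1{|J|}E\Big(\sum_{j\in J}\xi_j\Big)\cdot\sigma(T^i)\le\tfrac12Bv|J|^{-1/2}.$$

Combining the three bounds,
$$ED(T_n,T_{n+1})\le B\big(\kappa+\tfrac v2\big)\Big[\max(a-1,1)^{-1/2}+(m/n)^{1/2}\Big].\tag{12}$$
For $n=0$,
$$ED(0,t_1)=\theta_1\cdot E\big(\sigma(0)-\sigma(t_1)\big)-E\,\xi_1\cdot\sigma(t_1)\le B+\tfrac12Bv.$$
This is at most $B$ plus the first of the two terms in (12), taken with $a=1$.

If a state occurs $L$ times in all, then $a$ runs through $1,\dots,L$ at its occurrences, and
$$\sum_{a=1}^L\max(a-1,1)^{-1/2}\le2L^{1/2}.$$
By the Schwarz inequality, the sum of these bounds over the states is at most $2(mN)^{1/2}$. Also $\sum_{n=1}^{N-1}(m/n)^{1/2}\le2(mN)^{1/2}$. Thus (9) gives
$$R_N\le B+2B(v+2\kappa)(mN)^{1/2}.$$

Now let $k$ be arbitrary. Within one residue class, the windows $(X_{\alpha-k+1},\dots,X_\alpha)$ are disjoint and hence independent. On that class, the risk of (10) is that of the natural procedure for an unextended problem with $m^k$ states, risk set $\tilde S$ and kernel $\tilde t$.

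Any two window distributions have a common minorant of mass $\delta^k$, obtained as a product of coordinatewise minorants. Apply the case already proved to each class. If the classes have sizes $N_1,\dots,N_k$, then $\sum_rN_r^{1/2}\le(kN)^{1/2}$, and summing gives both bounds. ∎

With its constants tuned, Vardeman's randomized bound has order $B\tau_k(km^kN)^{1/2}$, where $\tau_k^2=\max_{\tilde\theta}E_{\tilde\theta}\|\tilde t\|_1^2$. Theorem 1 has the same form with $v_k+\kappa_k$ in place of $\tau_k$. We do not claim that this factor is always smaller.

The proof uses only the overlap of the distributions of the kernel, so it also recovers Vardeman's rate for singular families if randomization is allowed. Replace $\tilde t_\beta$ by $2\epsilon_\beta\tilde t_\beta$, where the $\epsilon_\beta$ are independent fair zero-one variables, as in the sampling scheme of Li and Tewari (2018). The new kernel distributions share mass $\frac12$ at the origin, and $v_k$ becomes at most $\sqrt2\,v_k+1$. For every family admitting a kernel, therefore,
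$$R_N\le kB+2B(\sqrt2\,v_k+3)(km^kN)^{1/2}.$$

### 2.4. Sharpness of the bound.

**Proposition 1.** *Let $k=1$, let $m$ be even and let $0<\delta<1$. There is a problem with overlap $\delta$ and $v=1/\kappa$ in which, for suitable state sequences of lengths $N\to\infty$, the natural procedure has*
$$R_N\sim\frac{B(v+\kappa)(mN)^{1/2}}{2\sqrt\pi}.$$

*Proof.* Let the observation equal the state with probability $1-\delta$ and be blank otherwise. Put $t(\theta)=\theta/(1-\delta)$ and $t(\text{blank})=0$. Then $v^2=\delta/(1-\delta)$.

Group the states into pairs and take $S=\{(0,B),(B,0)\}^{m/2}$. On each pair, let $\sigma(w)$ use $(0,B)$ exactly when the first coordinate of $w$ in that pair exceeds the second.

Give each pair its own stretch of time. For the pair $\{1,2\}$, present $1,2$ alternately for $2n$ stages, and then present $2$ for $\ell=\lceil n^{3/4}\rceil$ stages. Treat the other pairs likewise. Each pair contributes $Bn$ to the envelope.

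Let $\Delta_i$ be the number of observed ones minus the number of observed twos after $i$ stages of the stretch. Put $q_j=P(\Delta_{2j}=0)$. By symmetry of $\Delta_{2j}$, stages $2j+1$ and $2j+2$ have combined risk
$$B\,P(\Delta_{2j}\le0)+B\,P(\Delta_{2j+1}>0)=B+B(1-\delta)q_j.$$
The local limit theorem gives $q_j\sim(4\pi j\delta(1-\delta))^{-1/2}$. So the first $2n$ stages have risk $Bn+B\kappa(n/\pi)^{1/2}(1+o(1))$.

Each later stage $i+1$ has risk
$$B\,P(\Delta_i>0)=B\,\frac{E\Delta_i^+-E\Delta_{i+1}^+}{1-\delta}.$$
By the central limit theorem and uniform integrability, $E\Delta_{2n}^+\sim(n\delta(1-\delta)/\pi)^{1/2}$. The inequality $x^+\le(x+c)^2/(4c)$, with $c=(1-\delta)\ell$, gives $E\Delta_{2n+\ell}^+=O(n^{1/4})$. The last $\ell$ stages therefore have risk $Bv(n/\pi)^{1/2}(1+o(1))$.

Sum over the $m/2$ pairs and use $N\sim mn$. ∎

Letting $\delta$ approach $0$ or $1$ shows that neither $\kappa$ nor $v$ can be removed from Theorem 1.

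For this risk set no procedure improves on the order $B(mN)^{1/2}$. Indeed, under independent uniform states every procedure has mean total risk $BN/2$. The central limit theorem gives $BN/2-E\Psi(G_N)\sim B(mN)^{1/2}/(2\sqrt\pi)$.

## 3. THE EXACT CONDITION FOR THE NATURAL PROCEDURE

### 3.1. The unextended problem.

**Theorem 2.** *Let $k=1$ and use the natural procedure.*

*(a) If (3) holds, then $|R_N|\le KBN^{1/2}$ for all $S$, $\sigma$, $N$ and state sequences.*

*(b) If $\mathbf 1\cdot t=1$ and (3) fails, there are a two point set $S$ and $c>0$ such that, for every $\sigma$, some state sequence has $R_N\ge cN/2$ for all even $N$.*

*(c) If $\delta>0$, every kernel satisfies (3). If $\delta=0$, some kernel with $\mathbf 1\cdot t=1$ violates (3).*

*Proof.* (a) The seminorm $u\mapsto E_\theta|u\cdot(t-\theta)|$ vanishes exactly on the orthogonal complement of $\operatorname{range}V_\theta$. Hence there is $c_0>0$ such that
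$$E_\theta|u\cdot(t-\theta)|\ge2|u\cdot b|$$
for all $\theta$, all $u$, and all $b\in\operatorname{range}V_\theta$ with $\|b\|\le c_0$.

Condition on the observations from states other than $\theta$, and apply Lemma A1 to the $n_\theta$ remaining centered summands. This gives
$$ED(T_n,T_n+h)\le KB(1+\|h\|^2)(n_\theta+1)^{-1/2},\qquad h\in\operatorname{range}V_\theta.\tag{13}$$
When $n_\theta=0$, (13) follows from (4).

By (3), write $\theta-\theta'=a_{\theta\theta'}+b_{\theta\theta'}$ with $a_{\theta\theta'}\in\operatorname{range}V_\theta$ and $b_{\theta\theta'}\in\operatorname{range}V_{\theta'}$. For $n\ge1$ and $\theta=\theta_{n+1}$,
$$T_{n+1}=\frac1{2n}\sum_{i=1}^n\Big[(T_n+2\xi_{n+1}+2a_{\theta\theta_i})+(T_n+2b_{\theta\theta_i})\Big]+\frac{T_n}n-\frac{W_n}n.$$
The vector $\xi_{n+1}$ is independent of $T_n$ and lies in $\operatorname{range}V_\theta$ almost surely. Sublinearity of $D(T_n,\cdot)$, with (4), (8) and (13), yields
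$$ED(T_n,T_{n+1})\le KB\big[(n_\theta+1)^{-1/2}+n^{-1/2}\big].$$
Sum as in Theorem 1 and apply (9).

(b) There are states $\theta,\theta'$ and a vector $u$, orthogonal to both ranges, with $u\cdot\theta\ne u\cdot\theta'$. The vector $\mathbf 1$ is also orthogonal to both ranges. Adding a multiple of $\mathbf 1$ and rescaling, we may suppose that $u\cdot\theta=1$ and $u\cdot\theta'=-1$. Then $u\cdot t$ equals $1$ almost surely under $P_\theta$ and $-1$ almost surely under $P_{\theta'}$.

Take $S=\{\frac B2\mathbf 1\pm cu\}$ with $c=B/(2\|u\|_\infty)$. Build the state sequence in pairs, each pair being $(\theta,\theta')$ or $(\theta',\theta)$. Before each pair, $u\cdot T=0$ almost surely.

The risks of the procedure's next choice under $\theta$ and under $\theta'$ sum to $B$. Present first a state whose risk is at least $B/2$. After its observation $u\cdot T=\pm1$, and the unique minimizer has risk $B/2+c$ against the other state. Since $\Psi(G_N)=BN/2$ for even $N$, the claim follows.

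(c) Let $\delta>0$ and let $u$ be orthogonal to the ranges of $V_\theta$ and $V_{\theta'}$. Then $u\cdot t$ is almost surely constant under each of $P_\theta$ and $P_{\theta'}$. These measures are not singular, so the constants $u\cdot\theta$ and $u\cdot\theta'$ agree. This proves (3).

If $P_\theta\perp P_{\theta'}$, choose $f:\mathfrak X\to\{-1,1\}$ equal to $1$ almost surely under $P_\theta$ and to $-1$ under $P_{\theta'}$. Let $u_j=\int f\,dP_j$. Since $u$ and $\mathbf 1$ are linearly independent, there are $w,w'$ with $u\cdot w=\mathbf 1\cdot w'=1$ and $u\cdot w'=\mathbf 1\cdot w=0$. Given any kernel $t^0$, put
$$t=t^0+(f-u\cdot t^0)\,w+(1-\mathbf 1\cdot t^0)\,w'.$$
This is a kernel with $\mathbf 1\cdot t=1$ and $u\cdot t=f$, so it violates (3). ∎

By (b) and (c), pairwise nonsingularity is necessary for an $O(N^{1/2})$ bound valid for all kernels and risk sets. Part (a) extends Vardeman's Theorems 2 and 3 to all $m$ and $S$, under weaker covariance conditions and with second moments only.

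### 3.2. Product kernels.

**Corollary 1.** *If $t$ satisfies (3), then for every $k$ and $S^*$ the procedure (10) with the product kernel has $R_N\le KBN^{1/2}$.*

*Proof.* The support of $t$ under $P_\theta$ has affine hull $A_\theta=\theta+\operatorname{range}V_\theta$. Condition (3) says that any two of these hulls meet.

Suppose a linear functional of the product kernel is almost surely constant under $P_{\theta_1}\times\dots\times P_{\theta_k}$. The associated multilinear form is then constant on $A_{\theta_1}\times\dots\times A_{\theta_k}$. Any two such products meet, so if the functional is constant under two window distributions, the constants agree. Thus the product kernel satisfies (3) on $\Theta^k$. Apply Theorem 2(a) to each residue class. ∎

## 4. THE POOLED PROCEDURE

Setting the perturbation to zero in Vardeman's Theorem 1 gives
$$s_\alpha=s^*\big(\tilde T_{\alpha-k},(X_{\alpha-k+1},\dots,X_{\alpha-1})\big),\qquad \tilde T_n=\sum_{\beta=1}^n\tilde t_\beta.\tag{14}$$
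The windows in this sum overlap, and their estimation errors can cancel.

### 4.1. Failure against a restricted class.

**Proposition 2.** *There is a problem with $m=k=2$, $\delta>0$ and the product of a bounded kernel satisfying (2), in which $R_N$ for the procedure (14) grows linearly.*

*Proof.* Put $y(1)=1$ and $y(2)=-1$, and let $P_\theta$ be normal $(y(\theta),1)$. Let $f$ be the positive multiple of $\tanh$ with $E_\theta f=y(\theta)$, and take $t=\frac12(1+f,1-f)$. Let $S=[0,B]^2$ and $S^*=\{s^+,s^-\}$, where, for a sufficiently small $c>0$,
$$\theta\cdot s^\pm(x)=\tfrac B2\pm c\,\big(y(\theta)-f(x)\big).$$
The risk points $\tilde s^\pm$ have coordinates $\frac B2\pm c(y(\theta_2)-y(\theta_1))$. Hence $\Psi^2(G_N^2)\le BN/2$, and telescoping gives
$$\tilde T_n\cdot\tilde s^\pm=\tfrac12Bn\pm c\,\big(f(X_n)-f(X_0)\big).$$
For $\alpha\ge3$ the risk of (14) is therefore
$$\tfrac B2+c\,\big(y(\theta_\alpha)-y(\theta_{\alpha-1})\big)\,E\operatorname{sgn}(X_0-X_{\alpha-2}).$$

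Take $\theta_0,\theta_1,\ldots=1,1,2,2,1,1,2,2,\ldots$. The last expectation is $0$ when $\theta_{\alpha-2}=1$, and is a constant $\gamma>0$ otherwise. So the risk is $\frac B2+2c\gamma$ when $4$ divides $\alpha$, and $\frac B2$ at the other stages $\alpha\ge3$. Thus $R_N\ge c\gamma N/2-O(1)$. ∎

### 4.2. The $O(N^{1/2})$ rate against all rules.

Now let $S^*$ consist of all measurable maps into $S$, and use the product kernel. Put $\mu=\sum_\theta P_\theta$, and let $p(x)$ be the probability vector of densities $dP_\theta/d\mu$. For $z\in\mathfrak X^{k-1}$ define
$$g_\beta(z)=\Big[\prod_{j=1}^{k-1}p(z_j)\cdot t_{\beta-k+j}\Big]t_\beta,\qquad U_n(z)=\sum_{\beta=1}^ng_\beta(z),$$
where $t_\beta=t(X_\beta)$.

If $s^*$ has risk point $\tilde s$, multilinearity gives $\tilde T_n\cdot\tilde s=\int U_n(z)\cdot s^*(z)\,d\mu^{k-1}(z)$. Pointwise minimization therefore realizes (14) as
$$s_\alpha=\sigma\big(U_{\alpha-k}(X_{\alpha-k+1},\dots,X_{\alpha-1})\big).\tag{15}$$
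In the same way $\Psi^k(G_N^k)=\int\Psi(EU_N(z))\,d\mu^{k-1}(z)$. No closure assumption on $\tilde S$ is needed here.

**Theorem 3.** *Under (1) or (2), the procedure (15) satisfies $|R_N|\le KBN^{1/2}$ for every $m$, $k$, $S$, $\sigma$, $N$ and sequence of states.*

*Proof.* Since $g_\alpha(z)$ is independent of $U_{\alpha-k}(z)$,
$$R_N=\int\Big[\sum_{\alpha=1}^NE\,g_\alpha(z)\cdot\sigma(U_{\alpha-k}(z))-\Psi(EU_N(z))\Big]d\mu^{k-1}(z).$$
The measure has mass $m^{k-1}$. Fix $z$ and suppress it; every bound below is uniform in $z$.

The factors of $g_\beta$ are independent, so $E\|g_\beta\|^2\le K$. Terms at least $k$ apart are independent, so $E\|U_n-EU_n\|^2\le Kn$. By (4), (5) and (7), it suffices to prove
$$ED(U_n,U_{n+j})\le KBn^{-1/2},\qquad n\ge8k,\quad 0\le j\le k.\tag{16}$$

Put $h=U_{n+j}-U_n$ and $W=U_n-EU_n$. Let $L=3k-2$ and $\ell=\lfloor(n-k+1)/L\rfloor\ge n/(6k)$. For $1\le i\le\ell$ define the block
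$$I_i=\{(i-1)L+1,\dots,(i-1)L+2k-1\}.$$
The terms $g_\beta$ involving observations in $I_i$ are those with $(i-1)L<\beta\le iL$, and they involve no other block. Let $\mathcal G$ be generated by all observations outside the blocks, and set
$$\eta_i=\sum_{(i-1)L<\beta\le iL}\big(g_\beta-E[g_\beta\mid\mathcal G]\big),\qquad H=\sum_{i=1}^\ell\eta_i.$$
Then $U_n=E[U_n\mid\mathcal G]+H$. Given $\mathcal G$, the $\eta_i$ are independent with mean zero, and so $E\|H\|^2\le Kn$.

The vector $H$ involves only indices at most $n-k+1$, and $h$ involves only larger indices. Thus $h$ is independent of $H$ and is $\mathcal G$-measurable. Also $E\|h\|^2\le K$.

Fix the observations outside the blocks. Apply Lemma A2 with $p_r=p(z_r)$, $r<k$, and $w=EU_n/n$. With $c$ the constant of that lemma and $\rho=\|h\|/c$, part (ii) gives
$$h=\lambda w+\rho b,\qquad|\lambda|\le\rho,\qquad|u\cdot b|\le\nu_p(u)\ \text{ for all }u.$$
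Consequently
$$U_n+h=\Big(\frac12+\frac\lambda n\Big)U_n+\frac12(U_n+2\rho b)-\frac\lambda nW.$$

Suppose $\rho\le n/2$. The first coefficient is then nonnegative, so sublinearity and (4) give
$$D(U_n,U_n+h)\le\tfrac12D(U_n,U_n+2\rho b)+B\rho\|W\|_1/n.$$
By Lemma A2(i), Lemma A1 applies conditionally with the vector $cb$ and $a=2\rho/c$.

If instead $\rho>n/2$, then $D(U_n,U_n+h)\le B\|h\|_1\le KB\|h\|^2/n$. In both cases,
$$E[D(U_n,U_n+h)\mid\mathcal G]\le\frac{KB}n\,E\Big[(1+\|h\|^2)\|H\|+\|h\|\,\|W\|+\|h\|^2\ \Big|\ \mathcal G\Big].$$
Take expectations. Use independence of $h$ and $H$ in the first term and the Schwarz inequality in the second. This proves (16). ∎

We have not determined whether (1) or (2) can be weakened to (3) in Theorem 3 when $k>1$.

## APPENDIX

### A.1. A lemma on shifts of sums of independent vectors.

This lemma takes the place of normal approximation in §3.1 and §4.2.

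**Lemma A1.** *Let $\eta_1,\dots,\eta_\ell$, $\ell\ge1$, be independent integrable vectors with mean zero. Suppose that $E|u\cdot\eta_i|\ge2|u\cdot b|$ for all $u$ and $i$. Put $H=\sum\eta_i$ and $U=x+H$, with $x$ fixed. Then for $a\ge0$,*
$$ED(U,U+ab)\le(6a^2+1)\,B\,\ell^{-1}E\|H\|_1.$$

*Proof.* Let $\epsilon$ be an independent fair sign. We first show that for Lipschitz convex $f$,
$$Ef(\eta_i)\ge Ef(\epsilon b).\tag{A1}$$
Both vectors have mean zero, so after subtracting an affine function we may assume $f\ge0=f(0)$. Let $u$ be a subgradient of $f$ at $b$. Then $f(b)-u\cdot b\le0$, and hence
$$f(y)\ge f(b)-u\cdot b+(u\cdot y)^+\quad\text{for all }y.$$
Since $E(u\cdot\eta_i)^+=\frac12E|u\cdot\eta_i|\ge u\cdot b$, we obtain $Ef(\eta_i)\ge f(b)$. The same argument applies to $-b$, proving (A1).

For fixed $y$, put $Y=y+H+\epsilon b$. Apply (A1) to a translate of $-\Psi$, conditionally on the $\eta_j$ with $j\ne i$. This gives
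$$E\Psi(y+H)\le E\Psi(Y-\eta_i)\le E\Psi(Y)-E\,\eta_i\cdot\sigma(Y).$$
Average over $i$ and use (6):
$$E\Psi(y+H)-E\Psi(y+H+\epsilon b)\le\frac B{2\ell}E\|H\|_1.\tag{A2}$$

Let $Z$ be a sum of $r$ independent fair signs, independent of $H$. Since (A2) holds for every $y$, it can be applied $r$ times to give
$$ED(U,U+Zb)=E\Psi(U)-E\Psi(U+Zb)\le\frac{rB}{2\ell}E\|H\|_1.\tag{A3}$$

For fixed $U$, the function $\psi(q)=D(U,U+qb)$ is convex and nonnegative, and $\psi(0)=0$. It is therefore nondecreasing on $[0,\infty)$, and $E\psi(Z)\ge E\psi(Z^+)\ge\psi(EZ^+)$. By Hölder's inequality and $EZ^4\le3r^2$,
$$EZ^+=\tfrac12E|Z|\ge\tfrac12(EZ^2)^{3/2}(EZ^4)^{-1/2}\ge(r/12)^{1/2}.$$
Take $r=\lfloor12a^2\rfloor+1$. Then $\psi(a)\le E\psi(Z)$, and (A3) gives the result. ∎

### A.2. Nondegeneracy of sums over overlapping windows.

For probability vectors $p=(p_1,\dots,p_{k-1})$, define
$$\phi_p(x_1,\dots,x_k)=\Big[\prod_{j<k}p_j\cdot x_j\Big]x_k,\qquad g_\beta=\phi_p(t_{\beta-k+1},\dots,t_\beta).$$

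**Lemma A2.** *Assume (1) or (2). There are seminorms $\nu_p$ on $R^m$ and a constant $c>0$, depending only on $m$, $k$ and the distributions of $t$, with the following properties.*

*(i) Let $t_1,\dots,t_{2k-1}$ be independent kernel values from any states, and fix the other $t_i$ arbitrarily. Then $\eta=\sum_{\beta=1}^{3k-2}(g_\beta-Eg_\beta)$ satisfies $E|u\cdot\eta|\ge2c\,\nu_p(u)$ for all $u$.*

*(ii) Let $w$ be in the convex hull of $\phi_p(\Theta^k)$. Every $h\in R^m$ can be written as $\lambda w+\rho b$, where $\rho=\|h\|/c$, $|\lambda|\le\rho$ and $|u\cdot b|\le\nu_p(u)$ for all $u$.*

*Proof.* Let $\mathcal V$ be the common range of the $V_\theta$, which is $R^m$ under (1) and $\mathbf 1^\perp$ under (2). Fix coordinates on $\mathcal V$. Write $t_i=\mathbf 1/m+y_i$, with $y_i\in\mathcal V$.

Given $u$, put $p_k=u$ and define affine functions $f_j(y)=p_j\cdot(\mathbf 1/m+y)$ on $\mathcal V$. Consider the polynomial
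$$\sum_{\beta=k}^{2k-1}u\cdot g_\beta=\sum_{\beta=k}^{2k-1}\prod_{j=1}^kf_j(y_{\beta-k+j})\tag{A4}$$
in the coordinates of $y_1,\dots,y_{2k-1}$. Let $\nu_p(u)$ be the Euclidean norm of the coefficients of those monomials that involve $y_k$. These coefficients are linear in $u$ and continuous in $(p,u)$.

(i) Consider the finite dimensional space of polynomials $Q(y_1,\dots,y_{2k-1})$ that are affine in each $y_i$. The support of each $y_i$ affinely spans $\mathcal V$. If $Q$ is almost surely constant, it is constant on the product of the supports. Varying one argument at a time then shows that it is constant everywhere.

Hence $E|Q-EQ|$ dominates a positive multiple of the norm of the nonconstant coefficients of $Q$. One multiple serves for all of the finitely many choices of states.

Apply this to $Q=\sum_{\beta=1}^{3k-2}u\cdot g_\beta$. Only the terms in (A4) involve $y_k$, and they involve none of the fixed values. This proves (i).

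(ii) Let $u\ne0$. No $f_j$ vanishes identically, because $\mathbf 1/m+\mathcal V$ spans $R^m$. Let $A$ be the set of $j$ for which $f_j$ is nonconstant.

Suppose $A$ is nonempty. Each product in (A4) has degree $|A|$, and its monomials of that degree involve exactly the indices $A+\beta-k$. These index sets differ for different $\beta$, so those monomials do not cancel. For $j\in A$, the set with $\beta=2k-j$ contains $k$. Hence $\nu_p(u)>0$.

Suppose $A$ is empty. Since $\Theta\subset\mathbf 1/m+\mathcal V$, the function $u\cdot\phi_p$ is a nonzero constant on $\Theta^k$. Hence $u\cdot w\ne0$.

So $\nu_p(u)+|u\cdot w|$ is positive for $u\ne0$. It is continuous in $p$, $u$ and the weights defining $w$. By compactness, after decreasing $c$ if necessary,
$$\nu_p(u)+|u\cdot w|\ge c\|u\|\quad\text{for all such }p,\ w\text{ and all }u.$$
The left side is the support function of the compact convex set
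$$\{b:\ |u\cdot b|\le\nu_p(u)\text{ for all }u\}+[-1,1]\,w.$$
This set therefore contains the ball of radius $c$ about the origin, which proves (ii). ∎
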